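# Early Training Removes Hidden Confounding: The Sample Complexity of Proximal Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden confounder creates a spurious correlation between a treatment and an outcome. Two proxies of the confounder suffice to identify the causal effect. However, when the proxies take $N$ values, existing guarantees require at least order $N$ samples, and the true sample complexity has not been known. We determine it. For a confounder with any fixed number $k$ of values, estimating the average treatment effect to accuracy $\delta$ takes

$$\Theta\big((N^{4k-4}/\delta^2)^{1/(4k-3)}\big)$$

samples, for all small $\delta$ down to an inverse power of $N$. For a binary confounder and constant accuracy, this is $\Theta(N^{4/5})$. At this sample size, the confounder of a new unit cannot in general be predicted from its proxies. Our estimator, RELAY, builds on the observation of Yang et al. (2024) that spurious correlations show up in a model's output early in training. It chains $2k-2$ linear models, each trained for one gradient step with inverse-frequency weights, and runs in linear time for fixed $k$. The matching lower bound holds for all estimators.

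## 1 INTRODUCTION

When a hidden group, such as ancestry or disease subtype, influences both a treatment and an outcome, their correlation does not measure the effect of the treatment. *Proximal causal inference* corrects this bias with two observed proxies of the group (Kuroki and Pearl, 2014; Miao et al., 2018). Useful proxies, such as locations, diagnostic codes or combinations of test results, often take far more values than there are groups.

Existing methods first estimate either the law of the proxies in each group or a *bridge function* of the proxies. This leaves three gaps when the proxies take $N$ unstructured values: (1) these objects have order $N$ parameters, so the guarantees need $n\gtrsim N$ samples; (2) the effect is a single number, and might be estimable without them; (3) to our knowledge, no lower bound shows that the sample size must grow with $N$ at all.

We close these gaps with an idea from the study of spurious features. Yang et al. (2024) showed that, early in training, the weight of a feature grows in proportion to its correlation with the label. Their method, SPARE, treats early outputs as surrogates for hidden groups and reweights by inverse cluster size. The idea suits confounding, because a group causes bias only to the extent that it correlates with the treatment and the outcome. Both can therefore serve as training labels.

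First, we show that one-step linear models carry accurate information about the confounder even when $n\ll N$. Their outputs are then too noisy to cluster. With inverse-frequency weights, however, the *correlations* of these outputs with the labels can be estimated at rate $n^{-1/2}$, whatever the value of $N$.

Next, we let each model label the training data of the next one, alternating between the proxies. We prove that the first $2k-2$ rounds determine the confounding bias. No lower bound on the strength of confounding is needed.

Finally, we prove that the resulting estimator is optimal. For fixed $k$, the sample complexity is

$$n^*(\delta)\asymp N^{\frac{4k-4}{4k-3}}\,\delta^{-\frac{2}{4k-3}}$$

whenever $\delta$ is small and $N\ge\delta^{-8k^2}$ (Corollary 5.2). The exponent of $N$ is $4/5$ for two groups and $8/9$ for three, and it tends to one as $k$ grows.

## 2 RELATED WORK

**Causal Inference with Proxies.** Identification in our model is due to Miao et al. (2018), who extended Kuroki and Pearl (2014). Semiparametric and minimax-learning estimators have guarantees in terms of the error in the bridge functions (Kallus et al., 2021; Cui et al., 2024). Spectral methods estimate the latent model itself (Anandkumar et al., 2012), which takes order $N$ samples in closely related models (Huang et al., 2018). Wang et al. (2025) study inference with many weak treatment proxies. For an *observed* confounder with $N$ values, Zeng et al. (2024) show that consistency requires nearly $N$ samples. We know of no earlier sublinear guarantee for two unrestricted proxies.

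**Early Training and Hidden Groups.** Yang et al. (2024) build on the linearity of early training (Hu et al., 2020). Their Theorem 4.1 makes the contribution of a spurious feature proportional to the difference between its counts in the two classes. Our update (2) is a weighted version of that statistic. Differences between datasets also reveal hidden groups in Lee et al. (2013) and Levine et al. (2025). These works recover the group of each example, which is impossible at our sample sizes.

**Estimation from Sublinear Samples.** The closest technique is that of Kong and Valiant (2018), who estimate explained variance from unbiased estimates of matrix powers. Similar statistics occur in higher-order influence functions (Robins et al., 2008). Alternating between two views goes back to Breiman and Friedman (1985). Our weights act like the flattening step of Diakonikolas and Kane (2016), and our fitting step is a denoised method of moments (Wu and Yang, 2020). Hiding informative rare symbols among uninformative frequent ones is a standard device for lower bounds in distribution testing (Batu et al., 2013; Chan et al., 2014). Our new ingredients are the stability bound of Theorem 4.2 and a pair of $k$-group causal models that agree on all small collision patterns.

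## 3 PROBLEM FORMULATION

Each unit has a hidden group $Z$ with $k\ge2$ values, a treatment $T\in\{\pm1\}$, an outcome $Y\in[-1,1]$ and proxies $A,B\in[N]$. We observe $n$ independent copies of $(T,Y,A,B)$. The target is the average treatment effect

$$\mathrm{ATE}=\sum_z P(Z=z)\big(\mathbb E[Y\mid Z=z,T=1]-\mathbb E[Y\mid Z=z,T=-1]\big).$$

**Proxies & Groups.** For $\gamma,\Delta\in(0,1]$, let $\mathcal P(N,k,\gamma,\Delta)$ be the set of laws that satisfy three conditions.

- **(P1) Proxies.** $B\perp(A,T)\mid Z$ and $Y\perp A\mid(Z,T)$.
- **(P2) Overlap.** $P(Z=z,T=t)\ge\gamma$ for all $z,t$.
- **(P3) Rank.** For $X\in\{A,B\}$, each $t$, and each $c\in\mathbb R^k$ with $\sum_zc_z=0$,
$$\Big\|\sum_zc_zP(X=\cdot\mid Z=z,T=t)\Big\|_1\ge\Delta\|c\|_1 .$$

These are the usual identification conditions, in quantitative form. They allow $A$ to affect $T$ and $B$ to affect $Y$. For $k=2$, (P3) says that the two proxy laws are at total variation distance at least $\Delta$.

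Let $n^*(\delta)$ be the least $n$ for which some estimator has error at most $\delta$, with probability at least $2/3$, on every law in the class. We write $r=k-1$. The constants $C,c$ may change between lines and depend only on the known parameters $k,\gamma,\Delta$.

**Confounding Bias.** Fix an arm $t$. Write $P_t$ and $\mathbb E_t$ for conditioning on $T=t$, and let $\pi_z=P_t(Z=z)\ge\gamma$. Let $\mathcal H$ be the $r$-dimensional space of functions of $Z$ with $\mathbb E_tf=0$, equipped with $\langle f,g\rangle=\mathbb E_t[fg]$. Define $\alpha,\beta\in\mathcal H$ by

$$\alpha(z)=P(Z=z)/\pi_z-1,\qquad \beta(z)=\mathbb E_t[Y\mid Z=z]-\mathbb E_tY .$$

Both have norm at most $R=\gamma^{-1/2}$, and

$$\sum_zP(Z=z)\,\mathbb E_t[Y\mid Z=z]=\mathbb E_tY+\langle\alpha,\beta\rangle. \tag{1}$$

It therefore suffices to estimate $\langle\alpha,\beta\rangle$ in each arm.

**One-step Models & Training.** Draw $m$ units, and let $n_X(x)$ count those with $X=x$. Define the inverse-frequency weights $\omega_X(x)=m/(1+n_X(x))$. A model on view $X$ is a function $h:[N]\to\mathbb R$, that is, a linear model on one-hot inputs. Given $m$ examples with labels $\xi_j$ and inputs $X_j$, one gradient step from zero on the weighted square loss gives

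$$\hat h(x)=\frac{\omega_X(x)}m\sum_{j=1}^m\xi_j\mathbf 1\{X_j=x\}. \tag{2}$$

We use three kinds of examples $(\xi,X)$, always built from fresh units. Primes denote a second independent unit.

- An *anchor for $A$* is $(Y-Y',A)$, with both units drawn from $P_t$.
- An *anchor for $B$* is, with equal probability, $(2,B)$ with a unit from $P$ or $(-2,B)$ with a unit from $P_t$.
- A *relay* of a model $h$ on $A$ is $(h(A)-h(A'),B)$, with both units drawn from $P_t$. Relays from $B$ to $A$ are defined symmetrically.

A *chain of length $\ell$ from $X$* trains a model on anchors for $X$, followed by $\ell-1$ models, each trained on relays of its predecessor. Its *score* $\widehat W^X_\ell$ is the average of label times final output over $m$ fresh anchors for the final view.

## 4 WHAT EARLY OUTPUTS REVEAL ABOUT A HIDDEN CONFOUNDER

We first compute what the scores measure. We then show that $2r$ rounds are enough, and that no other use of the data does better.

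### 4.1 Scores Can Be Estimated Independently of the Alphabet Size

For $f\in\mathcal H$, let $(\mu_Xf)(x)=\mathbb E_t[f(Z)\mathbf 1\{X=x\}]$. The adjoint of $\mu_X$ is $(\mu_X^*h)(z)=\mathbb E_t[h(X)\mid Z=z]-\mathbb E_th(X)$. Put $G_X=\mu_X^*\omega_X\mu_X$ and $M=G_AG_B$, and define

$$W^A_{2p+1}=\langle\beta,M^pG_A\beta\rangle,\qquad W^B_{2p+1}=\langle\alpha,G_BM^p\alpha\rangle,\qquad W^A_{2p}=W^B_{2p}=\langle\beta,M^p\alpha\rangle. \tag{3}$$

**Theorem 4.1.** *Let $\lambda=\gamma\Delta^2m/(m+N)$. For every realization of the weights, $G_A,G_B\succeq\lambda I$. Moreover, for $X\in\{A,B\}$ and $1\le\ell\le2r$,*

$$\mathbb E\big(\widehat W^X_\ell-W^X_\ell\big)^2\le C/m .$$

The proof is in Appendix A.1. Each round applies an operator with smallest eigenvalue at least of order $\min\{1,m/N\}$, while the noise stays of order $m^{-1/2}$. The weights keep frequent symbols from dominating the noise.

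### 4.2 The First $2k-2$ Rounds Determine the Bias

By (3), the quantity $\langle\alpha,\beta\rangle$ is the score at length zero. We recover it by extrapolating backward. Call $(\alpha,\beta,G_A,G_B)$ a *$\lambda$-system* if $\alpha,\beta\in\mathbb R^r$ have norm at most $R$ and $G_A,G_B\succeq\lambda I$ are symmetric. Its scores are given by (3).

**Theorem 4.2.** *Let $0<\lambda\le1$ and $0\le\eta\le\lambda^{2r}$. If the scores of two $\lambda$-systems differ by at most $\eta$ at lengths $1,\dots,2r$, then*

$$|\langle\alpha,\beta\rangle-\langle\alpha',\beta'\rangle|\le 2\eta\lambda^{-2r}+C\big(\eta\lambda^{-(2r-1)}\big)^{1/(2r+1)} .$$

The proof is in Appendix A.2. The theorem requires no eigenvalue gaps, no upper bound on $G_A,G_B$, and no lower bound on $\|\alpha\|,\|\beta\|$. It applies even when the scores do not identify the system.

### 4.3 No Estimator Can Use Fewer Samples

Let $n_0=(N^{4r}/\delta^2)^{1/(4r+1)}$.

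**Theorem 4.3.** *For every $k\ge2$ there are $\gamma_k,\Delta_k,\delta_k,c_k>0$ such that the following holds. If $\gamma\le\gamma_k$, $\Delta\le\Delta_k$, $\delta\le\delta_k$ and $N\ge\delta^{-8k^2}$, then $n^*(\delta)\ge c_kn_0$. This remains true if $Y$ is binary and $A$, $B$ and $(T,Y)$ are mutually independent given $Z$.*

The proof is in Appendix A.3. It constructs two models whose effects differ by order $\delta$. Apart from rare cycles, they differ only on sets of units linked by at least $2r$ coincidences of rare proxy values. There are about $n(n/N)^{2r}$ such sets, hidden among order $n$ similar-looking uninformative ones. Detection thus needs $\delta n(n/N)^{2r}\gtrsim\sqrt n$, which is $n\gtrsim n_0$.

The same construction rules out group inference at sublinear sample sizes.

**Corollary 4.4.** *Let $\gamma\le\gamma_k$, $\Delta\le\Delta_k$, $n\to\infty$ and $n/N\to0$. For every learning rule, there is a law in the class on which it predicts a new unit's $Z$ from $(A,B)$ with accuracy at most $\max_zP(Z=z)+o(1)$. This holds even if the groups of the training units are revealed.*

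## 5 RELAY: REMOVING CONFOUNDING WITH ONE-STEP MODELS

These results lead to a two-stage estimator, given in Algorithm 1.

> **Algorithm 1: RELAY**
>
> **Input:** $n$ units and the parameters $N,k,\gamma,\Delta$.
>
> Set $m=\lfloor c_0n\rfloor$ and $\lambda=\gamma\Delta^2m/(m+N)$. Compute $\omega_A,\omega_B$ from $m$ units.
>
> **Stage 1: Measuring spurious correlations.** For each arm $t$, compute $\widehat W^X_\ell$ for $X\in\{A,B\}$ and $1\le\ell\le2r$. Compute the mean outcome $\bar Y_t$ of $m$ further units from $P_t$.
>
> **Stage 2: Extrapolating to length zero.** For each arm, find a $\lambda$-system whose scores are all within $C_0/\sqrt m$ of these estimates. Call its vectors $\hat\alpha_t,\hat\beta_t$.
>
> **Output:** $\sum_{t=\pm1}t\,(\bar Y_t+\langle\hat\alpha_t,\hat\beta_t\rangle)$, clipped to $[-2,2]$. Output $0$ if the data run out or no system fits.

**Cost.** Units from $P_t$ are obtained by rejection sampling. Stage 1 takes $O(n)$ arithmetic and dictionary operations. Stage 2 solves a system of polynomial inequalities in $O(k^2)$ variables, whose number and degrees depend only on $k$.

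**Theorem 5.1.** *For suitable constants $c_0,C_0$ and every law in $\mathcal P(N,k,\gamma,\Delta)$, with probability at least $0.9$ the error of RELAY is at most*

$$C\,\frac{(1+N/n)^{2r}}{\sqrt n}+C\left(\frac{(1+N/n)^{2r-1}}{\sqrt n}\right)^{1/(2r+1)} .$$

**Corollary 5.2 (Sample complexity).** *Under the conditions of Theorem 4.3,*

$$c\,(N^{4k-4}/\delta^2)^{1/(4k-3)}\le n^*(\delta)\le C\,(N^{4k-4}/\delta^2)^{1/(4k-3)} .$$

Both proofs are in Appendix A.4.

## 6 CONCLUSION

We determined the sample complexity of proximal causal inference with large categorical proxies, for every fixed number of hidden groups. The correlations that bias a naive estimate also make the confounder visible after one gradient step. Relaying this signal between the proxies removes the bias before the group of a new unit can be inferred. Our bounds match up to constants when $N\ge\delta^{-8k^2}$. We have not optimized the dependence on $k,\gamma,\Delta$, and we do not claim that Theorem 5.1 is sharp at finer accuracies.

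## A PROOFS

### A.1 Proof of Theorem 4.1

**Eigenvalues.** We have $\sum_x1/\omega_X(x)=(N+m)/m$. Condition (P3), with $c_z=\pi_zf(z)$, gives $\|\mu_Xf\|_1\ge\Delta\sum_z\pi_z|f(z)|\ge\Delta\sqrt\gamma\,\|f\|$. By Cauchy–Schwarz,

$$\langle f,G_Xf\rangle=\sum_x\omega_X(x)(\mu_Xf)(x)^2\ge\frac{m\|\mu_Xf\|_1^2}{N+m}\ge\lambda\|f\|^2 .$$

**Means.** Condition on the weights. By (P1), the vector $x\mapsto\mathbb E[\xi\mathbf 1\{X=x\}]$ equals $\mu_A\beta$ for an anchor for $A$, and $\mu_B\alpha$ for an anchor for $B$. For a relay of $h$ from $A$, it equals

$$\operatorname{Cov}_t\big(h(A),\mathbf 1\{B=x\}\big)=(\mu_B\mu_A^*h)(x),$$

and symmetrically for relays from $B$. The batches are independent and each step is linear in the previous model. The mean models in the chain from $A$ are therefore

$$\omega_A\mu_A\beta,\qquad\omega_B\mu_BG_A\beta,\qquad\omega_A\mu_AG_BG_A\beta,\qquad\dots$$

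The chain from $B$ is analogous, starting from $\alpha$. Pairing with the final anchor gives $\mathbb E[\widehat W^X_\ell\mid\omega]=W^X_\ell$.

**Moments.** For a view $X$, let $p(x)=P(X=x)$. The input of every example on this view is independent of the past, and its law is at most $p/\gamma$. We claim that each of the first $2r$ models in a chain satisfies

$$\mathbb E\sum_xp(x)|\hat h(x)|^q\le C_q\qquad\text{for every integer }q\ge1. \tag{4}$$

Put $\rho(x)=(1+mp(x))/(1+n_X(x))$. For $K\sim\mathrm{Bin}(m,u)$ with $u>0$,

$$\mathbb E(K+1)^{-q}\le q!\,\mathbb E\frac1{(K+1)\cdots(K+q)}\le\frac{q!}{(mu)^q}.$$

The left side is also at most one. Hence $\mathbb E\rho(x)^q\le C_q$ for every $x$.

Let $K_x$ count the examples in the current batch with input $x$. By Hölder's inequality,

$$\Big|\sum_j\xi_j\mathbf 1\{X_j=x\}\Big|^q\le K_x^{q-1}\sum_j|\xi_j|^q\mathbf 1\{X_j=x\}.$$

Given the past and the $j$th example, $K_x$ is stochastically at most one plus a binomial variable with mean at most $mp(x)/\gamma$. So, given the past, the right side has expectation at most $C_q\,m(1+mp(x))^{q-1}\,\mathbb E[|\xi|^q\mathbf 1\{X=x\}\mid\text{past}]$. Multiply by $p(x)/(1+n_X(x))^q$ and sum over $x$ to get

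$$\mathbb E\sum_xp(x)|\hat h(x)|^q\le C_q\,\mathbb E\big[\rho(X)^q|\xi|^q\big]\le C_q\big(\mathbb E|\xi|^{2q}\big)^{1/2}.$$

Anchor labels are bounded. The $2q$th moment of a relay label is bounded by (4) for the previous model. Induction proves (4). By Jensen's inequality, the mean models $\mathbb E[\hat h\mid\omega]$ satisfy (4) as well.

**Variance.** Reveal the $\ell+1$ batches in order. This writes $\widehat W^X_\ell-W^X_\ell$ as a sum of orthogonal martingale increments, each of the form

$$\frac1m\sum_{j=1}^m\Big(\xi_jg(X_j)-\mathbb E[\xi_jg(X_j)\mid\text{past}]\Big).$$

For the scoring batch, $g$ is the final model. For training batch $i$, the conditional mean of the score is $\sum_x\hat h(x)(\mu_Xf)(x)$. Here $X$ is the view of that batch, and $f$ is the final anchor's vector ($\alpha$ or $\beta$) multiplied by the remaining $\ell-i$ operators $G$. By (2), $g=\omega_X\mu_Xf$. This is mean model number $\ell-i+1$ of the chain started from the final anchor.

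In both cases, (4) and Cauchy–Schwarz give $\mathbb E[\xi^2g(X)^2]\le C$. Each increment thus has variance at most $C/m$. ∎

### A.2 Proof of Theorem 4.2

Divide all four operators by $\lambda$, so that they are at least $I$. The scores now differ by at most $\eta_1=\eta\lambda^{-(2r-1)}$ at lengths $1,\dots,2r-1$, and by at most $\eta_2=\eta\lambda^{-2r}$ at length $2r$. Both numbers are at most one. Let $\tau=\langle\alpha,\beta\rangle-\langle\alpha',\beta'\rangle$.

For the first system, define $v_i$ for all integers $i$ by

$$v_0=\alpha,\qquad v_{-1}=G_B^{-1}\beta,\qquad v_{i+2}=Mv_i .$$

Since $M^\top G_B=G_BM$, the number $v_i^\top G_Bv_j$ is unchanged when $(i,j)$ is replaced by $(i+2,j-2)$. Shifting $i$ to $0$ or $-1$ shows that it is one of the scores (3), of length $i+j+1$, with negative powers allowed. At lengths at most zero, the operators in (3) reduce to products of $G_A^{-1}$ and $G_B^{-1}$. Those scores are therefore bounded by $R^2$.

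Now combine the systems in $\mathbb R^{2r}$. Let $u_i=v_i\oplus v_i'$, $F=G_B\oplus(-G_B')$ and $g_{ij}=u_i^\top Fu_j$. Then:

- $|g_{ij}|\le2R^2$ if $i+j<-1$;
- $g_{ij}=\tau$ if $i+j=-1$;
- $|g_{ij}|\le\eta_1$ if $0\le i+j\le2r-2$;
- $|g_{ij}|\le\eta_2$ if $i+j=2r-1$.

Let $\Gamma(i,j)$ be the determinant of the $2r\times2r$ block of $(g_{ij})$ with first row $i$ and first column $j$. If $i+j=-2r$, this block has $\tau$ on its antidiagonal and entries of size at most $\eta_1$ below it. Hence

$$|\Gamma(i,j)|\le|\tau|^{2r}+C\eta_1\qquad\text{when }i+j=-2r. \tag{5}$$

Let $d_i=\det(u_i,\dots,u_{i+2r-1})$ and $D=\det M\det M'\ge1$. Then $\Gamma(i,j)=d_id_j\det F$ and $d_{i+2}=Dd_i$. In particular, $d_0=D^rd_{-2r}$ and $d_1=D^{r+1}d_{-2r-1}$, so

$$D\,\Gamma(-2r-1,0)^2=\Gamma(-2r,0)\,\Gamma(-2r-1,1).$$

By (5), $|\Gamma(-2r-1,0)|\le|\tau|^{2r}+C\eta_1$.

Finally, consider the block with rows $-2r-1,\dots,-1$ and columns $0,\dots,2r$. It has size $2r+1$ and rank at most $2r$, so its determinant is zero. Its bottom right entry has size at most $\eta_2$ and cofactor $\Gamma(-2r-1,0)$. With that entry set to zero, the determinant would be $\pm\tau^{2r+1}+O(\eta_1)$. Therefore

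$$|\tau|^{2r+1}\le\eta_2|\tau|^{2r}+C\eta_1 .$$

Either $|\tau|\le2\eta_2$ or $|\tau|^{2r+1}\le2C\eta_1$. ∎

### A.3 Proof of Theorem 4.3 and Corollary 4.4

In this section, constants depend only on $k$. We construct two priors over laws, indexed by $b\in\{0,1\}$, with a parameter $\zeta\in(0,1]$.

**Step 1: Groups and effects.** Let $J_0$ be the $r\times r$ tridiagonal matrix with $3$ on the diagonal and $1$ next to it. Let $J_1=J_0+\zeta e_re_r^\top$ and $e=e_1$. The eigenvalues of both matrices lie in $[1,5]$. A walk from $1$ to $1$ that uses the diagonal entry $(r,r)$ has length at least $2r-1$. Hence

$$e^\top J_0^je=e^\top J_1^je\qquad(0\le j\le2r-2). \tag{6}$$

In contrast, the numbers $a_b=e^\top J_b^{-1}e\in[1/5,1]$ differ. Since $|(J_0^{-1})_{1r}|=1/\det J_0$, the Sherman–Morrison formula gives

$$a_0-a_1=\frac{\zeta\,\big((J_0^{-1})_{1r}\big)^2}{1+\zeta(J_0^{-1})_{rr}}\ge c\zeta .$$

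Let $Z=0$ with probability $\theta_b=1/(1+a_b)\in[1/2,5/6]$. Otherwise let $Z$ be uniform on $\{1,\dots,r\}$.

Let $f=(f_1,\dots,f_r)$ be an orthonormal basis of the centered functions of $Z$. Then $\|f(z)\|^2=1/P(Z=z)-1$, so $\|f(0)\|^2=a_b$. Rotate the basis so that $f(0)=J_b^{-1/2}e$, and put $\varphi=J_b^{1/2}f$. This gives

$$\mathbb E\varphi(Z)=0,\qquad\mathbb E[\varphi(Z)\varphi(Z)^\top]=J_b,\qquad\varphi(0)=e,\qquad\|\varphi(z)\|^2\le30r .$$

For $t,y\in\{\pm1\}$, set

$$P(T=t,Y=y\mid Z)=\frac14\Big(1+\mathbf 1\{Z=0\}\frac{t+y}{8\theta_b}\Big).$$

Condition (P2) holds with $\gamma_k=1/(16r)$. We have $\mathbb E[Y\mid Z=0,T=t]=1/(8\theta_b+t)$, and the other groups have mean outcome zero. Thus $\mathrm{ATE}_b=-2\theta_b/(64\theta_b^2-1)$. Its derivative in $\theta_b$ is bounded below by a positive constant on $[1/2,5/6]$, so

$$|\mathrm{ATE}_1-\mathrm{ATE}_0|\ge c\zeta. \tag{7}$$

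**Step 2: Proxies.** Let $N'=\lfloor N/2\rfloor$, $K=2000$ and $\varepsilon=Kn/N'$, and assume $\varepsilon\le1/4$. A proxy value consists of a *cell* in $[N']$ and a sign. Independently for each cell $x$ of each view, draw a type:

- With probability $\varepsilon$, the cell is *heavy*. It has weight $q_x=1/(Kn)$ and vector $\sigma_x=0$.
- Otherwise it is *light*. It has weight $q_x=1/N'$ and a random vector $\sigma_x\in\mathbb R^r$.

The coordinates of a light vector are independent, bounded, and share their first $2r$ moments with $\mathcal N(0,\kappa^2)$. Gauss–Hermite quadrature with $r+1$ nodes supplies such a law. Choose $\kappa=\kappa(r)>0$ so that $\|\sigma_x\|\le1/(2\sqrt{30r})$.

Given $Z$, generate the two proxies independently of each other and of $(T,Y)$. In each view, choose cell $x$ with probability $q_x/Q$, where $Q=\sum_xq_x$. Then choose a sign with mean $\sigma_x^\top\varphi(Z)\in[-1/2,1/2]$. Condition (P1) holds.

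Let $\mathcal E$ be the event that $3/2\le Q\le3$ in both views. Since $\mathbb EQ=2-\varepsilon$ and $\operatorname{Var}Q\le1/(Kn)$, it has probability $1-O(1/n)$. By Chebyshev's inequality, also $\frac1{N'}\sum_x\sigma_x\sigma_x^\top\succeq\frac{\kappa^2}2I$ in both views with probability $1-O(1/n)$.

On these events (P3) holds with $\Delta_k=\kappa^2/6$. Indeed, let $\sum_zc_z=0$ and $v=\sum_zc_z\varphi(z)$. Parseval's identity gives $\|v\|^2\ge\sum_zc_z^2/P(Z=z)\ge\|c\|_1^2$. The left side of (P3) equals

$$\frac1{QN'}\sum_x|\sigma_x^\top v|\ge\frac1{3N'\|v\|}\sum_x(\sigma_x^\top v)^2\ge\frac{\kappa^2}6\|v\| .$$

Call $(T,Y)$ together with the two signs the *mark* of a unit. Given its cells $x,x'$ and their vectors, the density of the mark $(t,y,s,s')$ relative to the uniform law is

$$1+ss'\,\sigma_x^\top J_b\sigma_{x'}+\frac{t+y}8\,(1+s\,e^\top\sigma_x)(1+s'\,e^\top\sigma_{x'}). \tag{8}$$

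It lies in $[1/8,4]$, being an average of products of three factors in $[1/2,3/2]$. It changes by at most $\zeta$ when $b$ changes.

**Step 3: Making the types conditionally independent.** Give each cell $x$ an independent $\mathrm{Poisson}(nq_x)$ number of tokens. Shuffle the tokens within each view, and reveal both sequences, denoted by $\mathcal T$. If both have length at least $n$, use their first $n$ entries as the cells of the units and generate marks. Otherwise generate no marks, which happens with probability $O(1/n)$.

Conditional on the parameters and on having enough tokens, the units are i.i.d. from the law of Step 2. Up to an error $O(1/n)$, it therefore suffices to bound the total variation distance between the laws $\mathbb P_0,\mathbb P_1$ of $\mathcal T$ and the marks.

The law of $\mathcal T$ does not depend on $b$. Given $\mathcal T$, the types and vectors of different cells are independent. For a cell with $j\ge1$ tokens, the posterior probability of being light is at most the posterior odds,

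$$\frac{1-\varepsilon}{\varepsilon}\,\varepsilon^j\exp\big((1-\varepsilon)/K\big)\le3\varepsilon^{j-1}. \tag{9}$$

**Step 4: Small clusters carry no information.** Form the bipartite multigraph whose edges are the $n$ units and whose vertices are their cells. A *cluster* is a connected component of the subgraph induced by the light cells, together with all edges that touch it. It is *acyclic* if that induced component has no cycle, where a double edge counts as a cycle. Its *excess* is $\sum_x(\deg x-1)$, summed over its light cells, with degrees taken in the whole graph.

Given $\mathcal T$ and the types, different clusters have independent marks. An edge in no cluster has an independent mark whose law does not depend on $b$.

**Lemma A.1.** *The marks of an acyclic cluster of excess at most $2r-1$ have the same law for $b=0$ and $b=1$.*

*Proof.* Their density is the expectation, over the vectors, of the product of (8) over the edges. This product has degree at most $\deg x\le2r$ in each $\sigma_x$. We may therefore replace the light vectors by independent $\mathcal N(0,\kappa^2I)$ vectors.

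Expand the product. In each term, an edge supplies at most one linear factor at each endpoint, and $b$ enters only through the factors $\sigma_x^\top J_b\sigma_{x'}$. By Isserlis' formula, the expectation is a sum over pairings of the linear factors at each cell. Following these pairs along the edges that carry $J_b$ splits a term into chains.

A closed chain would contain a cycle, since each edge is used at most once. So every chain is a path with the vector $e$ at both ends. A path with $j$ factors $J_b$ contributes $\kappa^{2(j+1)}e^\top J_b^je$. It passes through $j+1$ distinct light cells, each of degree at least two. Hence $j+1\le2r-1$, and (6) applies. ∎

Cycles among light cells are rare. On $\mathcal E$, the expected number of such cycles with $2j$ edges is at most $(N')^{2j}n^{2j}(N')^{-4j}\le\varepsilon^{2j}$. Define $\widetilde{\mathbb P}_1$ like $\mathbb P_1$, except that clusters with a cycle use $b=0$ in (8). Then

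$$\mathrm{TV}(\mathbb P_1,\widetilde{\mathbb P}_1)\le C(\varepsilon^2+1/n).$$

**Step 5: Large clusters are hidden.** Condition only on $\mathcal T$. By Step 3, the marks of different components of the whole graph are independent under both $\mathbb P_0$ and $\widetilde{\mathbb P}_1$.

Consider a component with $L$ edges. If it contains a cluster of excess at least $2r$, then it contains a list of $2r$ light cells in which each cell $x$ appears at most $\deg x-1$ times. There are at most $(2L)^{2r}$ candidate lists. A cell has at least $\deg x$ tokens, so by (9) each list is entirely light with probability at most $(3\varepsilon)^{2r}$. Such a cluster therefore has conditional probability at most $(6L\varepsilon)^{2r}$.

If there is no such cluster, the two mark densities given the types agree, by Lemma A.1 and the definition of $\widetilde{\mathbb P}_1$. In every case they differ by at most $L4^L\zeta$ and are at least $8^{-L}$. Average over the types and use $\mathrm{KL}\le\chi^2$. The component then contributes at most

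$$\Psi(L)=128^LL^2\zeta^2(6L\varepsilon)^{4r}$$

to the conditional KL divergence.

Now fix types satisfying $\mathcal E$, and condition on having enough tokens. Every cell has probability at most $1/(Kn)$, so a new unit shares a cell with a given unit with probability at most $2/(Kn)$. If the component of the first unit has at least $L\ge2$ edges, some $L$ units including the first are joined by a tree of such coincidences. By Cayley's formula, this has probability at most

$$\binom{n-1}{L-1}L^{L-2}\Big(\frac2{Kn}\Big)^{L-1}\le\Big(\frac6K\Big)^{L-1}.$$

Since $128\cdot6/K<1$, the expected sum of $\Psi$ over all components is at most

$$n\sum_{L\ge1}(6/K)^{L-1}\Psi(L)\le Cn\zeta^2\varepsilon^{4r}.$$

Apply Pinsker's inequality given $\mathcal T$, followed by Jensen's inequality on $\mathcal E$. Together with Step 4, this yields

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\big(\zeta\sqrt n\,\varepsilon^{2r}+\varepsilon^2+1/n\big). \tag{10}$$

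**Step 6: Conclusion.** Take $\zeta$ to be a constant multiple of $\delta$ for which the gap in (7) exceeds $2\delta$. This is possible if $\delta_k$ is small.

Let $n=\lfloor c_kn_0\rfloor$. We have $n_0\le N$ and $\delta\sqrt{n_0}(n_0/N)^{2r}=1$. For small $c_k$, it follows that $\varepsilon\le1/4$ and that the first two terms of (10) total at most $0.05$. Since $n_0\ge N^{4/5}$ and $N\ge\delta^{-8k^2}$, decreasing $\delta_k$ makes all the $O(1/n)$ terms as small as we wish.

The two mixtures of $n$-sample laws are then within total variation distance $0.1$, and each prior gives mass at least $0.99$ to $\mathcal P(N,k,\gamma_k,\Delta_k)$. An estimator with error at most $\delta$, with probability $2/3$ on this class, would identify $b$ with probability at least $0.66$ under each prior. That requires distance at least $0.32$, a contradiction. Smaller samples cannot help, since data can be discarded. This proves Theorem 4.3.

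For Corollary 4.4, use the prior $b=0$. Reveal all types and the vectors of all cells seen in training. On $\mathcal E$, a new unit lands in a previously seen light cell with probability at most $2n/N'$. Otherwise each of its two vectors is either zero or fresh with mean zero, so its signs are independent and uniform given $Z$. Its cells are also independent of $Z$. The average accuracy under the prior is thus at most $\max_zP(Z=z)+o(1)$. The prior gives mass $1-o(1)$ to the class, which proves the claim. ∎

### A.4 Proof of Theorem 5.1 and Corollary 5.2

We may assume $m\ge1$, since the bound is trivial for bounded $n$. Each arm has probability at least $\gamma$, so the expected number of units consumed is at most $Cm$. For small $c_0$, Markov's inequality shows that the data run out with probability at most $0.01$. We may therefore analyze the algorithm on an unlimited stream.

Take $C_0$ large. By Theorem 4.1 and Chebyshev's inequality, with probability at least $0.95$ all estimated scores and both means $\bar Y_t$ are within $C_0/\sqrt m$ of their targets. On this event the true system, written in an orthonormal basis of $\mathcal H$, is feasible in Stage 2. The fitted and true scores then differ by at most $\eta=2C_0/\sqrt m$.

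If $\eta\le\lambda^{2r}$, Theorem 4.2, identity (1) and the bound $1/\lambda\le C(1+N/n)$ give the result. Otherwise the first term of the claimed bound exceeds $4$ for large $C$, and clipping suffices. This proves Theorem 5.1.

For Corollary 5.2, the lower bound is Theorem 4.3. For the upper bound, note that $8k^2\ge2+2r(4r+1)$. The condition $N\ge\delta^{-8k^2}$ therefore gives

$$n_0/N=(N\delta^2)^{-1/(4r+1)}\le\delta^{2r}.$$

Let $n\ge C_1n_0$ with $C_1\ge1$. Then $1+N/n\le2N/n_0$. Using $n_0^{-1/2}(N/n_0)^{2r}=\delta$, Theorem 5.1 bounds the error by

$$C\,C_1^{-1/2}\delta+C\big(C_1^{-1/2}\,\delta\,n_0/N\big)^{1/(2r+1)}\le C\,C_1^{-1/(4r+2)}\,\delta .$$

This is at most $\delta$ for a large enough constant $C_1$. ∎
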